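\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\mA}{{\bf A}}
\newcommand{\mI}{{\bf I}}
\newcommand{\alg}[1]{{\sf #1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Averaged Heavy-Ball Method with Warm Restarts:\\ Tight Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging is a cheap way to damp the oscillations of the Heavy-Ball method (\alg{HB}). However, the guarantees of Danilova and Malinovsky for averaged \alg{HB} with momentum $\beta$ require a stepsize of order $(1-\beta)^2/L$. Up to a logarithm, they give complexity $\varkappa/(1-\beta)$, where $\varkappa$ is the condition number. We restart the method every $N\ge30$ steps from its averaged position \emph{and} its averaged momentum. We show that the stepsize can then be of order $(1-\beta+1/N)/L$, and no larger. The resulting complexity is $\cO(\sqrt{N\varkappa}\log(1/\varepsilon))$ for smooth strongly convex functions and $\cO(\sqrt{NLR_0^2/\varepsilon})$ for smooth convex functions, so the method is accelerated even when restarts are rare. For constant parameters in the strongly convex case, we prove matching lower bounds in $\beta$, $N$ and $\varkappa$. Without restarts, the complexity is $\Theta((\varkappa+\frac1{1-\beta})\log(1/\varepsilon))$, and no choice of weights improves it. On quadratics, we show that averaging removes the peak effect for all stable parameters.
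\end{abstract}

\tableofcontents

\section{Introduction}

The Heavy-Ball method \cite{polyak} (\alg{HB}) with stepsize $\alpha>0$ and momentum $\beta\in[0,1)$ is the recursion
\begin{equation}\label{eq:HB}
x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}).
\end{equation}
It is asymptotically optimal on strongly convex quadratics, but it has two weaknesses. Its iterates may first move far from the solution, which is called the \emph{peak effect} \cite{dkp}. Also, unlike Nesterov's method \cite{nesterov83}, it is not accelerated on general smooth strongly convex functions \cite{gtd}.

Danilova and Malinovsky \cite{dm} studied \alg{HB} with uniform averaging (\alg{AHB}), with weighted averaging (\alg{WAHB}), and with restarts from the average (\alg{R-AHB}). Their main convergence result \cite[Theorem 3.4]{dm} assumes
\begin{equation}\label{eq:old}
\alpha\le\min\left\{\frac{1-\beta}{4L},\frac{(1-\beta)^2}{4L\sqrt{3\beta}}\right\}.
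\end{equation}
Its complexity bounds are those of gradient descent multiplied by a factor of order $1/(1-\beta)$. Averaging enters the proof only through Jensen's inequality. We show that the slack in this inequality pays for all the energy that \eqref{eq:HB} can gain in $N$ steps of size $1/(4NL)$. To use this slack repeatedly, one has to keep the averaged momentum at a restart, whereas \alg{R-AHB} discards it.

\paragraph{Contributions.} We call the resulting method Warm-Restarted \alg{AHB} (\alg{WR-AHB}). With a single stage it is \alg{WAHB}. Our main result (Theorem~\ref{thm:main}) replaces \eqref{eq:old}, for stages of length $N\ge30$, by
\[
\alpha\le\max\left\{\frac{1-\beta}{2L},\frac1{4NL}\right\}.
\]
It replaces the factor $\varkappa/(1-\beta)$ in the complexity by
\begin{equation}\label{eq:T}
\cT(\beta,N)=\frac1{1-\beta}+\varkappa\min\{1,N(1-\beta)\}.
\end{equation}
For $N\le\varkappa$ and $\beta=1-1/\sqrt{N\varkappa}$ this equals $2\sqrt{N\varkappa}$. In the convex case, $K$ gradients split into $\tau$ stages give error $\cO(LR_0^2/(K\tau))$, and all outputs stay within $\sqrt{10}R_0$ of the solution (Theorem~\ref{thm:cvx}).

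We then show that the stepsize condition is sharp up to a constant (Theorem~\ref{thm:step}). So is \eqref{eq:T}, for $N\lesssim\varkappa$ and $\beta\le1-1/\varkappa$ (Theorem~\ref{thm:lower}). The same theorem settles the complexity of \alg{WAHB} for every $\beta$ and shows that \alg{R-AHB} with constant parameters is not accelerated. Finally, we remove the spectral assumptions from the deviation bounds of \cite{dm} and improve their constants (Theorem~\ref{thm:dev}).

\subsection{Preliminaries}
We minimize a differentiable function $f:\R^n\to\R$ that has a minimizer $x_*$. Norms are Euclidean.

\begin{definition}
The function $f$ is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. It is \emph{$\mu$-strongly convex}, $\mu\ge0$, if $f-\frac\mu2\|\cdot\|^2$ is convex.
\end{definition}

We write $f_*=f(x_*)$, $R_0=\|x_0-x_*\|$ and $\varkappa=L/\mu$. Complexity is the number of gradient evaluations needed to output $\widehat x$ with $f(\widehat x)-f_*\le\varepsilon$.

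\begin{definition}
Starting points $x_0,x_1$ are \emph{moderate} if $\|x_1-x_0\|^2\le\alpha LR_0^2$.
\end{definition}
The choice $x_1=x_0$ is moderate, and so is $x_1=x_0-\alpha\nabla f(x_0)$ when $\alpha\le1/L$.

\subsection{Related work}

\paragraph{Convergence guarantees for Heavy-Ball method.} Ghadimi et al.\ \cite{gfj} proved an $\cO(1/K)$ rate for \alg{AHB} on convex functions with stepsizes of order $(1-\beta)/L$. With constant parameters, \alg{HB} can cycle \cite{lrp} and is never accelerated \cite{gtd}. Its best asymptotic rate is $1-(8+o(1))/\varkappa$ \cite{hernanz}, and exact rates of more general stationary methods are characterized in \cite{pt}. In view of these works, our upper bound without restarts is not surprising. The new part is the term $1/N$ in the stepsize, together with the lower bounds.

Time-varying parameters help on convex functions. Silver stepsizes give $\cO(K^{-1.271})$ already for $\beta=0$ \cite{ap}. The best rate we know of for predefined schedules is the $\cO(K^{-3/2})$ of He and Zhang \cite{hz}, which uses random parameters. For deterministic schedules with nonnegative stepsizes and momenta in $[0,1)$, the last iterate has worst-case error $\Omega(K^{-(1+\sqrt5)/2}/\log K)$ \cite{mz}. Restarting from averages takes \alg{WR-AHB} outside these classes. Its deterministic rate is better than that of \cite{hz} once $\tau\gg\sqrt K$, and it passes the barrier of \cite{mz} once $\tau\ge K^{0.62}$. In both cases a vanishing fraction of restarts suffices.

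\paragraph{Averaging and restarts.} Feeding an average back into a method is an established idea. Fercoq and Qu \cite{fq} restart accelerated methods from convex combinations of iterates. Lookahead \cite{lookahead} periodically interpolates between the two ends of an inner run. Closest in spirit, Wang et al.\ \cite{wang} obtain accelerated rates by restarting a Hamiltonian flow, or a discretization of it, from its averaged position. Theorem~\ref{thm:lower}(ii) shows that for \eqref{eq:HB} with constant parameters, uniform averaging of positions alone is not enough.

\section{Maximal Deviations on Quadratic Problems}\label{sec:quad}

Let $f(x)=\frac12x^\top\mA x$ with $\mu\mI\preceq\mA\preceq L\mI$ and $\mu>0$. Polyak's parameters are
\[
\alpha^*=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad \beta^*=\left(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\right)^2 .
\]
With them, a coordinate of \alg{HB} started from $x_1=x_0$ can grow by a factor of order $\sqrt\varkappa$ \cite{dkp}. Theorems 2.2 and 2.3 of \cite{dm} give smaller deviations for other parameters, assuming a gap between the two smallest eigenvalues of $\mA$. No gap is needed.

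\begin{theorem}\label{thm:dev}
Let $\beta\in[0,1)$ and $0<\alpha\le2(1+\beta)/L$, and put $\overline x_k=\frac1{k+1}\sum_{i=0}^kx_i$. For all $k\ge0$:
\begin{itemize}
\item[(i)] if $x_1=x_0$, then $|\la u,\overline x_k\ra|\le|\la u,x_0\ra|$ for every eigenvector $u$ of $\mA$, so $\|\overline x_k\|\le\|x_0\|$;
\item[(ii)] for any $x_0,x_1$, both $\|x_k\|$ and $\|\overline x_k\|$ are at most $(1-\sqrt\beta)^{-1}\sqrt{\|x_0\|^2+\|x_1\|^2}$.
\end{itemize}
\end{theorem}

Part (i) replaces the constant $2$ of \cite[Theorem 2.2]{dm} by the best possible constant $1$. It covers $(\alpha^*,\beta^*)$, so it separates \alg{AHB} from \alg{HB} at the same parameters. For $\beta\le(1-F/\sqrt\varkappa)^2$ with $1<F\le\sqrt\varkappa$, part (ii) gives the factor $\sqrt\varkappa/F$. The proof of \cite[Theorem 2.3]{dm} gives $\sqrt{6\varkappa/(F^2-1)}$.

\section{Convergence Guarantees for Non-Quadratics}\label{sec:gen}

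From now on $f$ is $L$-smooth and $\mu$-strongly convex. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\caption{Complexity bounds up to constants. The last column omits a logarithmic factor. Starred bounds are matched by Theorem~\ref{thm:lower}, in the ranges given after it.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Citation & $\mu=0$ & $\mu>0$\\ \hline\hline
\alg{WAHB} & \cite{dm} & $\frac{LR_0^2}{(1-\beta)\varepsilon}$ & $\frac\varkappa{1-\beta}$\\
\alg{R-AHB} & \cite{dm} & -- & $\frac\varkappa{1-\beta}$\\
\alg{HB}, random schedule & \cite{hz} & $(LR_0^2/\varepsilon)^{2/3}$ & --\\ \hline
\alg{WAHB} & Cor.~\ref{cor} & -- & $\varkappa+\frac1{1-\beta}$ $(*)$\\
\alg{WR-AHB}, constant $\beta$ & Cor.~\ref{cor} & -- & $\cT(\beta,N)$ $(*)$\\
\alg{WR-AHB}, increasing $\beta_t$ & Thm.~\ref{thm:cvx} & $\sqrt{NLR_0^2/\varepsilon}$ & $\sqrt{N\varkappa}$\\ \hline
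\end{tabular}
\end{table}

\subsection{Warm-Restarted Averaged Heavy-Ball Method}

The state of \alg{HB} is a pair $(x_k,x_{k+1})$. Algorithm~\ref{alg:W} is \alg{WAHB}, written so that it returns the average of these pairs. Algorithm~\ref{alg:WR} starts the next stage from that average. When $\beta_t$ is constant, the new starting points are simply the two outputs. Throughout, $K=\tau N$ is the total number of gradient evaluations.

\begin{algorithm}[h]
\caption{Weighted Averaged Heavy-Ball method (\alg{WAHB})}\label{alg:W}
\begin{algorithmic}[1]
\Require $x_0,x_1$, number of steps $N$, stepsize $\alpha$, momentum $\beta$, weights $w_0,\dots,w_N>0$
\State Compute $x_2,\dots,x_{N+1}$ by \eqref{eq:HB}, and put $W_N=\sum_{k=0}^Nw_k$
\Ensure $\overline x_N=\frac1{W_N}\sum_{k=0}^Nw_kx_k$ and $\overline y_N=\frac1{W_N}\sum_{k=0}^Nw_kx_{k+1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
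\caption{Warm-Restarted Averaged Heavy-Ball method (\alg{WR-AHB})}\label{alg:WR}
\begin{algorithmic}[1]
\Require $x_0,x_1$, number of stages $\tau$, stage length $N$, parameters $\{\alpha_t,\beta_t\}_{t=1}^\tau$, weights $\{w_k\}$
\State $\widehat x_0=x_0$, $\widehat y_0=x_1$, $\beta_0=\beta_1$
\For{$t=1,\dots,\tau$}
\State Let $(\widehat x_t,\widehat y_t)$ be the output of Algorithm~\ref{alg:W} with $N,\alpha_t,\beta_t$ and starting points
\Statex \qquad\qquad $\widehat x_{t-1}$ \ and \ $\widehat x_{t-1}+\frac{1-\beta_t}{1-\beta_{t-1}}(\widehat y_{t-1}-\widehat x_{t-1})$
\EndFor
\Ensure $\widehat x_\tau$
\end{algorithmic}
\end{algorithm}

For comparison, a stage of \alg{R-AHB} starts from $\widehat x_{t-1}$ and $\widehat x_{t-1}-\alpha\nabla f(\widehat x_{t-1})$ and returns the uniform average of its first $N+1$ points.

Our analysis uses the jointly convex potential
\[
\Phi(x,y)=2\alpha(1+\beta)(f(x)-f_*)+\|y-x\|^2+\|y-x+(1-\beta)(x-x_*)\|^2 .
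\]
It combines the mechanical energy with the distance from the virtual iterate of \cite{gfj,dm} to $x_*$. Put
\[
\Phi_k=\Phi(x_k,x_{k+1}),\qquad q=\frac{\alpha\mu(1-\beta)}{3\alpha\mu+(1-\beta)^2},\qquad
H_k=\max\left\{2-\frac{1-\beta}{\alpha L},0\right\}\alpha^2\sum_{j=1}^k\|\nabla f(x_j)\|^2 .
\]
The first lemma holds for every stepsize. It says that the potential decreases up to the error $H_k$.

\begin{lemma}\label{lem:progress}
For all $\alpha>0$, $\beta\in[0,1)$ and $k\ge0$, the iterates \eqref{eq:HB} satisfy
\begin{align}
\Phi_k-H_k&\le(1-q)^k\Phi_0,\label{eq:prog1}\\
\Phi_k-H_k&\le\Phi_0-2\alpha\beta(1-\beta^k)(f(x_0)-f_*).\label{eq:prog2}
\end{align}
\end{lemma}

When $\alpha L\gg1-\beta$, the error cannot be dropped, since \alg{HB} need not converge. The next lemma is the key step: averaging cancels the error entirely.

\begin{lemma}\label{lem:avg}
Let $\beta\in[0,1)$ and $1\le w_k\le(1-q)^{-k}$. Assume that
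\begin{equation}\label{eq:new}
0<\alpha\le\frac{1-\beta}{2L}\qquad\text{or}\qquad\left(N\ge30\ \text{ and }\ 0<\alpha\le\frac1{4NL}\right).
\end{equation}
Then
\[
\Phi(\overline x_N,\overline y_N)\le\frac1{W_N}\sum_{k=0}^Nw_k(\Phi_k-H_k).
\]
\end{lemma}

The two lemmas give our main result.

\begin{theorem}\label{thm:main}
Let $\mu>0$, and let $\alpha_t=\alpha$ and $\beta_t=\beta\in[0,1)$ satisfy \eqref{eq:new}. Take $w_k=(1-q)^{-k}$; if $Nq\le1/2$, one may also take $w_k=1$. Then, for all $x_0,x_1$ and $\tau\ge1$, \alg{WR-AHB} satisfies
\[
2\alpha(f(\widehat x_\tau)-f_*)\le\Phi(\widehat x_\tau,\widehat y_\tau)\le\exp\left(-\frac{qK}3\right)\Phi(x_0,x_1).
\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $x_0,x_1$ be moderate and $0<\varepsilon\le LR_0^2$.
\begin{itemize}
\item[(i)] \alg{WAHB} with $\alpha=\frac{1-\beta}{2L}$ has complexity $\cO\big((\varkappa+\frac1{1-\beta})\ln\frac{5LR_0^2}\varepsilon\big)$.
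\item[(ii)] \alg{WR-AHB} with $N\ge30$ and $\alpha=\max\{\frac{1-\beta}{2L},\frac1{4NL}\}$ has complexity at most
\[
N+12\,\cT(\beta,N)\ln\frac{5LR_0^2}\varepsilon .
\]
If $N\le\varkappa$, uniform weights may be used, and $\beta=1-1/\sqrt{N\varkappa}$ gives $\cT=2\sqrt{N\varkappa}$.
\end{itemize}
\end{corollary}

Thus every period $N=o(\varkappa)$ gives acceleration. A bounded period gives the order $\sqrt\varkappa$, which is optimal among first-order methods \cite{nesterov18}.

\begin{remark}
The case $N=1$ contains a known method. Take $\gamma=\sqrt{\beta^*}$, weights $(w_0,w_1)=(\gamma,1)$, and Polyak's parameters $\alpha^*=(1+\gamma)^2/L$, $\beta^*=\gamma^2$. Substitution gives
\[
\widehat y_t=\widehat x_{t+1}+\gamma(\widehat x_{t+1}-\widehat x_t),\qquad \widehat x_{t+2}=\widehat y_t-\tfrac1L\nabla f(\widehat y_t),
\]
which is Nesterov's method. Our results concern long uninterrupted runs of \eqref{eq:HB} and the cost of their length.
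\end{remark}

\subsection{Increasing Momentum}

Letting the momentum grow from stage to stage covers the convex case. It also bounds the deviation of the outputs for non-quadratic functions.

\begin{theorem}\label{thm:cvx}
Let $\mu\ge0$, $N\ge30$, $w_k=1$ and $x_1=x_0$. Put $s_*=24\max\{1,\sqrt{\varkappa/N}\}$, with $s_*=\infty$ if $\mu=0$, and $s_t=\min\{t+23,s_*\}$. Choose
\[
\alpha_1=\frac1L,\quad\beta_1=0,\qquad\text{and}\qquad\alpha_t=\frac1{4NL},\quad\beta_t=1-\frac{12}{Ns_t}\quad(t\ge2).
\]
Then, for all $\tau\ge1$, \alg{WR-AHB} satisfies $\|\widehat x_\tau-x_*\|\le\sqrt{10}R_0$ and
\[
f(\widehat x_\tau)-f_*\le\frac{730LR_0^2}{Ns_\tau^2}\min\{1,e^{1-\tau/s_*}\}.
\]
In particular, the error is at most $730LR_0^2/(K\tau)$ if $\mu=0$. If $\mu>0$, $N\le\varkappa$ and $K\ge24\sqrt{N\varkappa}$, it is at most $4\mu R_0^2\exp(-K/(24\sqrt{N\varkappa}))$.
\end{theorem}

\subsection{Lower Bounds}

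In this subsection $\alpha>0$ and $\beta\in[0,1)$ are constant, the restarted methods use uniform weights, and the dimension is unrestricted. An \emph{instance} is an $L$-smooth $\mu$-strongly convex function together with moderate starting points such that $R_0>0$. We first show that the stepsize range \eqref{eq:new} cannot be enlarged by more than a constant factor.

\begin{theorem}\label{thm:step}
There is an absolute constant $C_0\ge1$ with the following property. If $\varkappa\ge C_0$ and
\[
\alpha L\ge C_0\left(1-\beta+\frac1N\right),
\]
then each of \alg{WR-AHB} and \alg{R-AHB} has an instance on which $\|\widehat x_\tau-x_*\|\ge R_0$ for all sufficiently large $\tau$.
\end{theorem}

In the main case of the proof, the ball oscillates with growing amplitude while the center of the oscillation drifts. The drift is chosen so that the average of a stage is exactly its starting state. Building non-convergent orbits by interpolation follows \cite{gtd}. Spreading an orbit over a band of frequencies to keep it away from itself is also used in \cite{pt}.

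\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold for all $\varkappa\ge C$, $\alpha>0$ and $\beta\in[0,1)$.
\begin{itemize}
\item[(i)] For every $K\ge1$ there is an instance on which every affine combination $\overline x$ of the \alg{HB} iterates $x_0,\dots,x_{K+1}$ satisfies
\[
\|\overline x-x_*\|\ge c\exp\left(-\frac{CK}{\varkappa+1/(1-\beta)}\right)R_0 .
\]
\item[(ii)] If $N\le\varkappa/C$, there is an instance on which \alg{R-AHB} satisfies $\|\widehat x_\tau-x_*\|\ge e^{-CK/\varkappa}R_0$ for all sufficiently large $\tau$.
\item[(iii)] If $N\le\varkappa/C$, there is an instance on which, for all sufficiently large $\tau$, \alg{WR-AHB} satisfies
\[
\|\widehat x_\tau-x_*\|\ge\exp\left(-\frac{CK}{\min\{\cT(\beta,N),\varkappa\}}\right)R_0\ge\exp\left(-\frac{CK}{\sqrt{N\varkappa}}\right)R_0 .
\]
\end{itemize}
\end{theorem}

Since $f(x)-f_*\ge\frac\mu2\|x-x_*\|^2$, Corollary~\ref{cor}(i) is tight for every $\beta$ as $\varepsilon\to0$. This remains true if the weights are negative or are chosen after the run. Corollary~\ref{cor}(ii) is tight for $30\le N\le\varkappa/C$ and $\beta\le1-1/\varkappa$, where $\cT\le2\varkappa$. Larger values of $\beta$ give no acceleration.

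\section{Conclusion}

Averaging the state of \alg{HB} every $N$ steps enlarges the admissible stepsize as much as lowering $\beta$ by about $1/N$ would, but it preserves the momentum. This turns the non-accelerated guarantees of \cite{dm} into accelerated ones, with a tight dependence on $N$ in the strongly convex case. Our lower bounds do not cover stage-dependent parameters or restarts with non-uniform weights. The results are theoretical, and we have not optimized the constants, including the threshold $N\ge30$.

\appendix

\section{Basic Inequalities}

In all proofs, $\delta=1-\beta$ and $\ell=\alpha L$. A convex $L$-smooth function satisfies \cite[Theorem 2.1.5]{nesterov18}
\begin{equation}\label{eq:coco}
f(y)\ge f(x)+\la\nabla f(x),y-x\ra+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2 .
\end{equation}
If $0\le Nq\le1/2$, then $(1-q)^k\le1-kq+k^2q^2/2\le1-\frac34kq$ for $0\le k\le N$. Hence
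\begin{equation}\label{eq:geo}
\frac1{N+1}\sum_{k=0}^N(1-q)^k\le1-\frac38Nq .
\end{equation}
On a quadratic of curvature $\nu/\alpha$, the characteristic polynomial of \eqref{eq:HB} is
\[
P_\nu(\zeta)=\zeta^2-(1+\beta-\nu)\zeta+\beta .
\]
For $0<\nu\le2(1+\beta)$ its roots $\zeta,\zeta'$ lie in the closed unit disc, because $\zeta\zeta'=\beta$ and $P_\nu(\pm1)\ge0$. The numbers $1-\zeta$ and $1-\zeta'$ have product $\nu$ and sum $\delta+\nu$. So a root $\zeta$ closest to $1$ satisfies
\begin{equation}\label{eq:root}
|1-\zeta|^2\le\nu,\qquad|1-\zeta|\le2\nu/\delta,\qquad\operatorname{Re}(1-\zeta)\le\delta+\nu .
\end{equation}

\section{Auxiliary Results}

We use the interpolation theorem of \cite[Theorem 4]{thg}. Suppose that finitely many triples $(x_i,g_i,\varphi_i)$, with $x_i,g_i$ in a Euclidean space, satisfy
\[
\varphi_i\ge\varphi_j+\la g_j,x_i-x_j\ra+\tfrac1{2M}\|g_i-g_j\|^2\quad\text{for all }i,j.
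\]
Then some convex $M$-smooth function has values $\varphi_i$ and gradients $g_i$ at the points $x_i$.

\begin{lemma}\label{lem:interp}
Let $\mA$ be a self-adjoint operator on a real Hilbert space with $\lambda\mI\preceq\mA\preceq4\lambda\mI$, $\lambda>0$. Let finitely many vectors $x_i,u_i$ and numbers $\psi_i$ satisfy, for all $i,j$,
\begin{equation}\label{eq:whit}
\|u_i-u_j\|\le\frac\lambda8\|x_i-x_j\|,\qquad|\psi_i-\psi_j-\la u_j,x_i-x_j\ra|\le\frac\lambda8\|x_i-x_j\|^2 .
\end{equation}
Then, on any finite-dimensional subspace containing all $x_i$ and $\mA x_i+u_i$, there is a $\frac\lambda2$-strongly convex $65\lambda$-smooth function $G$ with $\nabla G(x_i)=\mA x_i+u_i$.
\end{lemma}
\begin{proof}
Put $\mA'=\mA-\frac\lambda2\mI$, $g_i=\mA'x_i+u_i$ and $\varphi_i=\frac12\la\mA'x_i,x_i\ra+\psi_i$. Then
\[
\varphi_i-\varphi_j-\la g_j,x_i-x_j\ra\ge\tfrac\lambda8\|x_i-x_j\|^2,\qquad\|g_i-g_j\|\le4\lambda\|x_i-x_j\|.
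\]
Apply the interpolation theorem with $M=64\lambda$ and add $\frac\lambda4\|x\|^2$.
\end{proof}

For $0<h\le1/12$, let $\mathcal H$ be the real space $L^2([h,2h])$ with the uniform probability measure. Let $\mA$ be multiplication by $4\sin^2(\omega/2)$, and put $\lambda=4\sin^2(h/2)\in[h^2/2,h^2]$. Then $\lambda\mI\preceq\mA\preceq4\lambda\mI$. The functions
\[
z_k(\omega)=\cos\big(\omega(k-\tfrac12)\big),\qquad z'_k(\omega)=\frac{\sin(\omega(k-1))}{\sin\omega}
\]
both solve $x_{k+1}-2x_k+x_{k-1}=-\mA x_k$. Moreover, $z_0=z_1$, $z'_0=-1$ and $z'_1=0$. For $k\ge1$ and all $i,j$ we have the pointwise bounds
\begin{equation}\label{eq:zdiff}
|z_k-z_{k-1}|\le4h\min\{1,hk\},\qquad|z'_i|\le\frac2h,\qquad|z'_i-z'_j|\le\frac4h\min\{1,h|i-j|\}.
\end{equation}

\begin{lemma}\label{lem:sep}
Let $c_1=1/3600$ and $\sigma_{ij}=\min\{1,hi\}\min\{1,h(i-j)\}$. For integers $i>j\ge1$ and $k\ge1$,
\[
\|z_i-z_j\|\ge c_1\sigma_{ij},\qquad\|z_k\|\ge c_1,\qquad\|z_k\|^2\ge\frac12-\frac1{hk},\qquad|\la z_i,z_j\ra|\le\frac2{h(i-j)} .
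\]
\end{lemma}
\begin{proof}
We claim that for $s>0$ the event $|\sin(\omega s/2)|<\frac1{60}\min\{1,hs\}$ has probability at most $1/4$. If $hs\le1$, the event is empty. Otherwise $\omega s/2$ is uniform on an interval of length $l>1/2$. The set where $|\sin|<1/60$ is covered by intervals of length $\pi/60$ centered at the multiples of $\pi$, and at most $l/\pi+2$ of these meet the given interval. So the probability is at most $(1+4\pi)/60<1/4$.

The first bound follows by applying the claim to both factors of
\[
z_i-z_j=-2\sin\frac{\omega(i+j-1)}2\,\sin\frac{\omega(i-j)}2 .
\]
For the second, $z_k\ge1/2$ if $hk\le1/2$. Otherwise use $|z_k|\ge\frac12|\sin(\omega(2k-1))|$ and the claim with $s=4k-2>1/h$. The last two bounds follow from $2z_iz_j=\cos\omega(i-j)+\cos\omega(i+j-1)$, which also holds for $i=j$, since the mean of $\cos\omega s$ has modulus at most $2/(hs)$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:quad}}

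\subsection{Proof of Theorem~\ref{thm:dev}}
Let $u$ be a unit eigenvector with eigenvalue $\nu/\alpha$, so that $0<\nu\le2(1+\beta)$. Put $\xi_k=\la u,x_k\ra$ and $d_k=\xi_{k+1}-\xi_k$.

(i) Recursion \eqref{eq:HB} reads
\[
\tfrac{1+\beta}2(d_k-d_{k-1})+\nu\xi_k=-\tfrac\delta2(d_k+d_{k-1}).
\]
Multiplying by $d_k+d_{k-1}=\xi_{k+1}-\xi_{k-1}$ shows that the usual leapfrog energy
\[
E_k=\frac{1+\beta}2d_k^2+\nu\xi_k\xi_{k+1}=\left(\frac{1+\beta}2-\frac\nu4\right)d_k^2+\nu\left(\frac{\xi_k+\xi_{k+1}}2\right)^2
\]
does not increase. Since $E_0=\nu\xi_0^2$, we get $|\xi_k+\xi_{k+1}|\le2|\xi_0|$ for all $k$. Split $\xi_0+\dots+\xi_k$ into consecutive pairs, leaving $\xi_0$ alone if $k$ is even. The sum then has modulus at most $(k+1)|\xi_0|$.

(ii) For $k\ge1$ we have $\xi_k=\Gamma_k\xi_1-\beta\Gamma_{k-1}\xi_0$, where $\Gamma_k=\sum_{i=0}^{k-1}\zeta^i(\zeta')^{k-1-i}$. If $\beta>0$, the roots have moduli $\sqrt\beta\,r^{\pm1}$ with $1\le r\le\beta^{-1/2}$. Thus
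\[
|\Gamma_k|\le\beta^{(k-1)/2}\sum_{i=0}^{k-1}r^{2i-k+1}.
\]
The right-hand side is nondecreasing in $r\ge1$, so $|\Gamma_k|\le\sum_{i<k}\beta^i\le1/\delta$. This bound also holds for $\beta=0$. Hence
\[
\xi_k^2\le\frac{1+\beta^2}{(1-\beta)^2}(\xi_0^2+\xi_1^2)\le\frac{\xi_0^2+\xi_1^2}{(1-\sqrt\beta)^2}.
\]
Summing over an eigenbasis gives the bound for $x_k$, and the triangle inequality gives it for $\overline x_k$. \qed

\section{Missing Proofs from Section~\ref{sec:gen}}

In the proofs of the upper bounds we assume $x_*=0$ and $f_*=0$, and write
\[
F_k=2\alpha f(x_k),\qquad a_k=\alpha\nabla f(x_k),\qquad m_k=x_k-x_{k+1},\qquad p_k=\delta x_k-m_k .
\]
Then $\Phi_k=(1+\beta)F_k+\|m_k\|^2+\|p_k\|^2$, and for $k\ge1$
\begin{equation}\label{eq:rec}
m_k=\beta m_{k-1}+a_k,\qquad p_k=p_{k-1}-a_k,\qquad p_{k-1}=\delta x_k-\beta m_{k-1}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:progress}}
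For $j\ge1$, inequality \eqref{eq:coco} gives
\[
2\la a_j,m_{j-1}\ra\le F_{j-1}-F_j,\qquad2\la a_j,x_j\ra\ge F_j+\|a_j\|^2/\ell .
\]
Expanding $\|p_j\|^2$ and $\|m_j\|^2$ by \eqref{eq:rec}, we obtain
\begin{align}
F_j+\|p_j\|^2&\le\beta F_{j-1}+\|p_{j-1}\|^2+(1-\delta/\ell)\|a_j\|^2,\label{eq:V}\\
\beta F_j+\|m_j\|^2&\le\beta F_{j-1}+\beta^2\|m_{j-1}\|^2+\|a_j\|^2.\label{eq:E}
\end{align}
Their sum implies
\[
\Phi_j\le\Phi_{j-1}-\delta\big(F_{j-1}+\|m_{j-1}\|^2\big)+H_j-H_{j-1}.
\]
For $\mu=0$ this proves \eqref{eq:prog1}. For $\mu>0$ we have $F_j\ge\alpha\mu\|x_j\|^2$, so the Cauchy--Schwarz inequality gives $\|p_j\|^2\le(1+\frac{\delta^2}{\alpha\mu})(F_j+\|m_j\|^2)$. Therefore, for all $j\ge0$,
\[
\Phi_j\le\Big(3+\frac{\delta^2}{\alpha\mu}\Big)\big(F_j+\|m_j\|^2\big)=\frac\delta q\big(F_j+\|m_j\|^2\big).
\]
It follows that $\Phi_j\le(1-q)\Phi_{j-1}+H_j-H_{j-1}$. Since $H_j\ge H_{j-1}$, this gives \eqref{eq:prog1}.

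For \eqref{eq:prog2}, fix $k$ and put $\gamma_j=\beta^{k-j}$ and $\Psi_j=F_j+\|p_j\|^2+\gamma_j(\beta F_j+\|m_j\|^2)$ for $0\le j\le k$. Add $\gamma_j$ times \eqref{eq:E} to \eqref{eq:V}. We have $\gamma_j\le1$ and $\gamma_j\beta^2\le\gamma_{j-1}$, and also
\[
\beta+\gamma_j\beta=\beta+\gamma_{j-1}\le1+\beta\gamma_{j-1}.
\]
Hence $\Psi_j\le\Psi_{j-1}+H_j-H_{j-1}$. Finally, $\Psi_k=\Phi_k$ and $\Psi_0\le\Phi_0-\beta(1-\beta^k)F_0$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}
If $\ell\le\delta/2$, then $H_k=0$ and the claim is Jensen's inequality. Otherwise $N\ge30$ and $\delta/2<\ell\le1/(4N)$. Then $\beta\ge59/60$ and $q\le\delta/3\le1/(6N)$, so $w_k\le(1-Nq)^{-1}\le6/5$. Consequently
\begin{equation}\label{eq:heat}
\sum_{k=0}^Nw_kH_k\le\frac{12}5\sum_{j=1}^N(N+1-j)\|a_j\|^2 .
\end{equation}
We show that the gap $J=\sum_kw_k\Phi_k-W_N\Phi(\overline x_N,\overline y_N)$ is at least this large. The function values will control the fluctuation of the gradients, and the vectors $p_k$ will control their mean.

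Put $b_0=\frac1N\sum_{j=1}^Na_j$ and $S=\sum_{j=1}^N\|a_j-b_0\|^2$. Apply \eqref{eq:coco} with $x=\overline x_N$ and $y=x_k$, and sum with the weights $w_k\ge1$. The linear terms cancel, so
\[
\sum_kw_kF_k-2\alpha W_Nf(\overline x_N)\ge\frac1\ell\sum_kw_k\|a_k-\alpha\nabla f(\overline x_N)\|^2\ge4NS .
\]
The Jensen gap of $\|m_k\|^2$ is nonnegative. That of $\|p_k\|^2$ equals $\sum_kw_k\|p_k-\overline p\|^2$, where $\overline p$ is the weighted mean of the $p_k$. Thus
\begin{equation}\label{eq:J}
J\ge4(1+\beta)NS+\sum_{k=0}^N\|p_k-\overline p\|^2 .
\end{equation}

Define
\[
Q=\sum_{k=0}^N\Big(k-\frac N2\Big)^2=\frac{N(N+1)(N+2)}{12},\qquad\theta_j=\frac{j(N+1-j)}{2Q},\qquad b=\sum_{j=1}^N\theta_ja_j .
\]
Then $\sum_j\theta_j=1$ and $0\le\theta_j\le\frac3{2N}$. Since $p_k=p_0-\sum_{j=1}^ka_j$ and $\sum_{k=j}^N(k-N/2)=Q\theta_j$, we have
\[
\sum_{k=0}^N\Big(k-\frac N2\Big)(p_k-\overline p)=-Qb .
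\]
By the Cauchy--Schwarz inequality, $\sum_k\|p_k-\overline p\|^2\ge Q\|b\|^2$.

Next, $b-b_0=\sum_j(\theta_j-\frac1N)(a_j-b_0)$, so $\|b-b_0\|^2\le(\sum_j\theta_j^2-\frac1N)S\le\frac S{2N}$. Hence $\sum_j\|a_j-b\|^2=S+N\|b-b_0\|^2\le\frac32S$. Using $\|a_j\|^2\le2\|b\|^2+2\|a_j-b\|^2$ in \eqref{eq:heat}, we get
\[
\sum_kw_kH_k\le\frac{12}5N(N+1)\|b\|^2+\frac{36}5NS\le Q\|b\|^2+4(1+\beta)NS\le J .
\]
The middle step uses $N\ge30$ and $\beta\ge4/5$, and the last step uses \eqref{eq:J}. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
By Lemma~\ref{lem:avg} and \eqref{eq:prog1}, each stage multiplies $\Phi$ by at most $W_N^{-1}\sum_kw_k(1-q)^k$. For $w_k=(1-q)^{-k}$ this factor is $(N+1)/W_N$, which is at most $(1-q)^{N/2}$ by the AM--GM inequality. For $w_k=1$ it is at most $1-\frac38Nq$ by \eqref{eq:geo}. Both are at most $e^{-qN/3}$, which proves the theorem.

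In the corollary $\delta^2\le\delta\le2\ell$, so moderate starting points satisfy
\[
\Phi(x_0,x_1)\le2\ell R_0^2+3\|x_1-x_0\|^2+2\delta^2R_0^2\le9\ell R_0^2 .
\]
Hence $f(\widehat x_\tau)\le5LR_0^2e^{-qK/3}$, where $1/q=3/\delta+\delta/(\alpha\mu)$. For (i), take $\tau=1$ and $N=K$; then $1/q=3/\delta+2\varkappa$. For (ii),
\[
1/q=3/\delta+\varkappa\min\{2,4N\delta\}\le4\cT(\beta,N).
\]
Finally, let $N\le\varkappa$. If $N\delta\le1$, then $Nq\le1/3$. Otherwise $Nq\le N/(2\varkappa)\le1/2$. So uniform weights are allowed. \qed

\subsection{Proof of Theorem~\ref{thm:cvx}}
For $t\ge1$ put
\[
d_t=\frac{12}{Ns_t},\qquad v_t=\frac{\widehat x_t-\widehat y_t}{1-\beta_t},\qquad
U_t=\frac{2-d_t}{d_t^2}\cdot\frac{f(\widehat x_t)}{2NL}+\|v_t\|^2+\|\widehat x_t-v_t\|^2 .
\]
Note that $d_t\le d_1=1/(2N)$. For $t\ge2$ we have $d_t=1-\beta_t$ and $U_t=\Phi(\widehat x_t,\widehat y_t)/d_t^2$, where $\Phi$ has the parameters of stage $t$.

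In the first stage $\delta=\ell=1$ and $p_k=x_{k+1}$. So \eqref{eq:V} gives $\|x_k\|\le R_0$ for all $k$ and $\sum_{k=1}^NF_k\le R_0^2$. Also $F_0\le R_0^2$. Therefore
\[
f(\widehat x_1)\le\frac{LR_0^2}{N+1},\qquad\|v_1\|=\frac{\|x_0-x_{N+1}\|}{N+1}\le\frac{2R_0}{N+1},\qquad\|\widehat x_1-v_1\|=\|\widehat y_1\|\le R_0 .
\]
It follows that $U_1\le\big(\frac{4N}{N+1}+\frac4{(N+1)^2}+1\big)R_0^2\le5R_0^2$.

Stage $t\ge2$ starts at $\widehat x_{t-1}$ with $m_0=d_tv_{t-1}$. Lemma~\ref{lem:avg}, \eqref{eq:prog2}, and \eqref{eq:geo} with $d_t$ in place of $q$ give
\[
U_t\le\frac{2-\frac38Nd_t}{d_t^2}\cdot\frac{f(\widehat x_{t-1})}{2NL}+\|v_{t-1}\|^2+\|\widehat x_{t-1}-v_{t-1}\|^2 .
\]
Since $s_{t-1}\le s_t\le s_{t-1}+1$ and $12/N\le1/2$,
\[
\frac{2-\frac38Nd_t}{d_t^2}=\frac{N^2}{144}\Big(2s_t^2-\frac92s_t\Big)\le\frac{N^2}{144}\Big(2s_{t-1}^2-\frac{12}Ns_{t-1}\Big)=\frac{2-d_{t-1}}{d_{t-1}^2}.
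\]
Hence $U_t\le U_{t-1}$.

If $s_{t-1}=s_*$, then $d_t=d_{t-1}$ and stage $t$ starts with potential $d_t^2U_{t-1}$. In this stage $Nq\le1/6$. Since $\varkappa\le Ns_*^2/576$, also
\[
\frac1q=\frac{Ns_*}4+\frac{48\varkappa}{s_*}\le\frac{Ns_*}3 .
\]
Theorem~\ref{thm:main} then gives $U_t\le e^{-1/s_*}U_{t-1}$. At least $\tau-s_*$ of the stages $2,\dots,\tau$ are of this kind, so $U_\tau\le5R_0^2\min\{1,e^{1-\tau/s_*}\}$. It remains to note that
\[
\|\widehat x_\tau\|^2\le2U_\tau,\qquad f(\widehat x_\tau)\le\frac{2NLd_\tau^2}{2-d_\tau}U_\tau\le\frac{146L}{Ns_\tau^2}U_\tau .
\]
The two special cases follow from $s_\tau\ge\tau$ and from $Ns_\tau^2=576\varkappa$, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:step}}

\paragraph{The case $\ell>400$.} Consider \eqref{eq:HB} on a scalar quadratic of curvature $\nu/\alpha$ with $\nu\ge6$, started from $x_0=x_1=1$. By induction,
\begin{equation}\label{eq:blow}
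x_{k+1}/x_k\le-(\nu-1-2\beta)\le-3\qquad(k\ge1).
\end{equation}
Take $\nu=\ell$. The terms alternate in sign and grow, so
\[
\Big|\sum_{k=1}^{N+1}x_k\Big|\ge|x_{N+1}|-|x_N|\ge2\cdot3^{N-1}\ge N+1 .
\]
By linearity, a stage of \alg{R-AHB} never decreases $|\widehat x_t|$.

For \alg{WR-AHB}, note that $P_\ell(-3)<0$, so the roots satisfy $\zeta<-3$ and $|\zeta'|<1$. A stage multiplies the pair $(1,\zeta)$ by
\[
M(\zeta)=\frac1{N+1}\sum_{k=0}^N\zeta^k,
\]
and the pair $(1,\zeta')$ by $M(\zeta')$. The same alternating estimate gives $|M(\zeta)|>1$, while $|M(\zeta')|\le1$. The pair $(1,1)$ has a nonzero component along $(1,\zeta)$, so $|\widehat x_\tau|\to\infty$.

\paragraph{Setup for $\ell\le400$.} We use $\mathcal H,\mA,\lambda$ from Appendix B with $h=\sqrt\ell/240\le1/12$. If $C_0\ge4\cdot240^2$, then
\begin{equation}\label{eq:class}
\alpha\mu\le\lambda/2,\qquad65\lambda\le\ell .
\end{equation}
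So for any $G$ from Lemma~\ref{lem:interp}, the function $f=G/\alpha$ is $L$-smooth and $\mu$-strongly convex. Put $\eta=240^2/C_0$. The hypothesis gives
\[
\delta\le\eta h^2,\qquad1/N\le\eta h^2 .
\]
Below, $\cO(\cdot)$ hides absolute constants that do not depend on $\eta$. We take $C_0$ large, so that $\eta$ is a sufficiently small absolute constant. In particular, $N$ and $hN$ are large.

\paragraph{The trajectory.} Fix $B=2\cdot10^5$. For $k=0,\dots,N+1$ put
\[
\chi_k=\max\{k/N-1/2,0\}^2,\qquad\phi_k=1+B\chi_k,\qquad x_k=\phi_kz_k+\chi_kb+z'_kv ,
\]
where $b$ and $v$ are functions of $\omega$. Then $x_1=z_1$ and $x_1-x_0=v$. Let $\vartheta=1$ for \alg{WR-AHB} and $\vartheta=0$ for \alg{R-AHB}. We choose $b,v$ so that
\begin{equation}\label{eq:fix}
\frac1{N+1}\sum_{k=1}^{N+1}x_k=x_1,\qquad Nv=\vartheta(x_{N+1}-x_1).
\end{equation}
For each $\omega$ this is a linear system in $(b,Nv)$. The partial sums $\sum_{k=1}^nz_k=\frac{\sin\omega n}{2\sin(\omega/2)}$ are $\cO(1/h)$, and $\phi_k$ is monotone and bounded. Summation by parts shows that the mean of $\phi_kz_k$ is $\cO(1/(hN))=\cO(\eta)$. Also $|z'_k|/N=\cO(\eta)$, the mean of $\chi_k$ is $1/24+\cO(\eta)$, and $\chi_{N+1}=1/4+\cO(\eta)$. So, uniformly in $\omega$, the system is
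\[
\left[\begin{pmatrix}1/24&0\\-\vartheta/4&1\end{pmatrix}+\cO(\eta)\right]\begin{pmatrix}b\\Nv\end{pmatrix}=\begin{pmatrix}z_1+\cO(\eta)\\\cO(1)\end{pmatrix}.
\]
It has a solution, continuous in $\omega$, with $|b|\le25$ and $|v|=\cO(1/N)=\cO(\eta h^2)$. In particular, $\|\mA b\|\le100\lambda$ and $\|x_k\|\le2\phi_k$.

\paragraph{The gradients.} The points $x_k$ follow \eqref{eq:HB} exactly when, for $k=1,\dots,N$,
\[
\alpha\nabla f(x_k)=-(x_{k+1}-2x_k+x_{k-1})-\delta(x_k-x_{k-1}).
\]
The right-hand side equals $\mA x_k+u_k$, where $u_k=-\chi_k\mA b+\rho_k$ and
\[
\rho_k=-(\chi_{k+1}-2\chi_k+\chi_{k-1})(Bz_{k+1}+b)-B(\chi_k-\chi_{k-1})(z_{k+1}-z_{k-1})-\delta(x_k-x_{k-1}).
\]
The first two terms are $\cO(N^{-2}+h/N)=\cO(\eta h^3)$. They vanish unless $k>N/2-1$, in which case $hk\ge1$. By \eqref{eq:zdiff} and $1/N\le h^2$, we have $\|x_k-x_{k-1}\|=\cO(h\min\{1,hk\})$. So $\|\rho_k\|=\cO(\eta h^3\min\{1,hk\})$. Since $\sigma_{ij}\ge h\min\{1,hi\}$,
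\begin{equation}\label{eq:rho}
\|\rho_i\|+\|\rho_j\|=\cO(\eta\lambda\sigma_{ij})\qquad(1\le j<i\le N).
\end{equation}

\paragraph{Separation.} Fix $1\le j<i\le N$ and put $D=\|x_i-x_j\|$. We claim that
\begin{equation}\label{eq:sep}
D\ge c_1\sigma_{ij}/2,\qquad(\chi_i-\chi_j)\phi_i\le D^2/6400 .
\end{equation}
First let $i-j\le h^{-2}$. If $i\le N/2$, then $\chi_i=\chi_j$. Otherwise $hi\ge1$ and
\[
\chi_i-\chi_j\le(i-j)/N\le\eta h^2(i-j)\le\eta\sigma_{ij}^2 .
\]
In both cases, using also \eqref{eq:zdiff}, the last two terms of
\[
x_i-x_j=\phi_i(z_i-z_j)+(\chi_i-\chi_j)(Bz_j+b)+(z'_i-z'_j)v
\]
are $\cO(\eta\sigma_{ij})$. Lemma~\ref{lem:sep} gives $D\ge(c_1-\cO(\eta))\sigma_{ij}$. As $\phi_i=\cO(1)$, both parts of \eqref{eq:sep} hold for small $\eta$.

Now let $i-j>h^{-2}$. Lemma~\ref{lem:sep} gives $\|z_i\|^2\ge1/2-h$ and $|\la z_i,z_j\ra|\le2h$. Since $\|z_i\|\le1$ and $\chi_i\le\phi_i/B$,
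\[
D\ge\la z_i,x_i-x_j\ra\ge\phi_i\big(1/2-3h-25/B-\cO(\eta)\big)\ge\phi_i/5 .
\]
This gives the first part of \eqref{eq:sep}. The second follows from $\chi_i\phi_i\le\phi_i^2/B\le25D^2/B$.

\paragraph{Interpolation.} Put $\psi_k=-\chi_k\la\mA b,x_k\ra$. For either order of $i$ and $j$,
\[
\psi_i-\psi_j-\la u_j,x_i-x_j\ra=-(\chi_i-\chi_j)\la\mA b,x_i\ra-\la\rho_j,x_i-x_j\ra .
\]
By \eqref{eq:rho} and \eqref{eq:sep}, $\|\rho_i\|+\|\rho_j\|\le\lambda D/16$ for small $\eta$. So the modulus of this expression is at most $200\lambda D^2/6400+\lambda D^2/16\le\lambda D^2/8$. For $i>j$ we have $D\le4\phi_i$, so \eqref{eq:sep} gives $\chi_i-\chi_j\le D/1600$. Hence
\[
\|u_i-u_j\|\le100\lambda D/1600+\lambda D/16=\lambda D/8 .
\]
Thus \eqref{eq:whit} holds. Lemma~\ref{lem:interp} gives a function $f=G/\alpha$ on the span of $x_0,\dots,x_{N+1}$ for which these points follow \eqref{eq:HB}.

\paragraph{The fixed point.} For $\vartheta=1$, \eqref{eq:fix} gives $\overline y_N=x_1$ and
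\[
\overline x_N=x_1-\frac{x_{N+1}-x_0}{N+1}=x_1-v=x_0 .
\]
So every stage of \alg{WR-AHB} returns $(x_0,x_1)$. For $\vartheta=0$ we have $x_0=x_1$ and $x_2=x_1-\alpha\nabla f(x_1)$. A stage of \alg{R-AHB} started at $x_1$ therefore averages $x_1,\dots,x_{N+1}$ and returns $x_1$.

Finally, $\|\nabla G(x_1)\|\ge\lambda\|z_1\|-\|\rho_1\|\ge\lambda/2$, so $\|x_1-x_*\|\ge1/130$. Since $\|x_1-x_0\|=\cO(\eta h^2)$, we get $R_0\ge1/200$, and the starting points are moderate. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We keep the constant $C_0$ from the previous proof, enlarging it if necessary, and take $C=144C_0^2$.

\paragraph{Part (i).} We place the minimizer outside the span of the iterates. Suppose that $\mA$ and $\lambda$ are as in Lemma~\ref{lem:interp} and satisfy \eqref{eq:class}. Suppose also that $\|x_0\|\le1$ and that $x_0,\dots,x_{K+1}$ follow \eqref{eq:HB} with $\alpha\nabla f(x_k)$ replaced by $\mA x_k+u_k$. Assume that for $1\le k\le K$ these data satisfy \eqref{eq:whit} with $\psi_k=0$, and that
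\[
\|x_k\|\ge r,\qquad\|u_k\|\le\lambda r/16
\]
for some $r\in(0,1]$. Add a new orthogonal unit vector $\mathbf e$ with $\mA\mathbf e=\lambda\mathbf e$, and the data $x_*=r\mathbf e/16$, $u_*=-\lambda x_*$, $\psi_*=0$. Then
\[
\|u_k\|+\|u_*\|\le\lambda r/8\le\lambda\|x_k-x_*\|/8,
\]
so \eqref{eq:whit} still holds. Lemma~\ref{lem:interp} gives a function $f=G/\alpha$ with the same iterates and with minimizer $x_*$. Every affine combination $\overline x$ of the iterates is orthogonal to $\mathbf e$, and $\|x_0\|\le R_0\le2$. Hence $\|\overline x-x_*\|\ge r/16\ge rR_0/32$. It remains to supply the data.

If $\ell<C_0\delta$, take $\lambda=2\alpha\mu\le\delta$ and $\mA=\lambda\mI$ on $\mathbb C=\R^2$. Let $u_k=0$ and $x_k=\zeta^k$, with $\zeta$ from \eqref{eq:root} for $\nu=\lambda$. The starting points are moderate, since $|1-\zeta|^2\le\lambda\le\ell$. Also
\[
1-|\zeta|\le\min\Big\{\frac{4C_0}\varkappa,2\delta\Big\}\le\frac{8C_0}{\varkappa+1/\delta}\le\frac12 .
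\]
So we may take $r=|\zeta|^K\ge\exp(-16C_0K/(\varkappa+1/\delta))$.

If $C_0\delta\le\ell\le400$, use $\mathcal H$ with $h=\sqrt\ell/240$. Take $x_k=z_k$, $u_k=-\delta(z_k-z_{k-1})$ and $r=c_1$. For large $C_0$ we have $\delta\le c_1\lambda/64$. By \eqref{eq:zdiff} and Lemma~\ref{lem:sep}, $\|u_k\|\le\lambda r/16$ and
\[
\|u_i\|+\|u_j\|\le8\delta\sigma_{ij}\le\lambda\|z_i-z_j\|/8\qquad(i>j\ge1),
\]
which gives \eqref{eq:whit}.

If $\ell>400$, take $\lambda=\ell/65\ge6$, $\mA=\lambda$ on $\R$, $u_k=0$ and $x_0=x_1=1$. By \eqref{eq:blow} we may take $r=1$. This proves (i) with $c=c_1/32$.

\medskip
For (ii) and (iii), Theorem~\ref{thm:step} lets us assume $\ell<C_0(\delta+1/N)$. We take $f(x)=\frac\mu2\|x\|^2$ and put $\nu=\alpha\mu\le C_0(\delta+1/N)/\varkappa\le1$.

\paragraph{Part (ii).} On $\R$ with $x_0=x_1=1$ we have $x_k-x_{k+1}=\nu\sum_{j=1}^k\beta^{k-j}x_j$. Moreover, $\nu\min\{N,1/\delta\}\le2C_0/\varkappa$. By induction, $|x_k-1|\le4C_0(k-1)/\varkappa\le1/2$ for $1\le k\le N+1$. So each stage multiplies $\widehat x_t$ by a number that is at least $1-4C_0N/\varkappa\ge e^{-8C_0N/\varkappa}$.

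\paragraph{Part (iii).} On $\mathbb C$ take the moderate starting points $x_0=1$ and $x_1=\zeta$, with $\zeta$ from \eqref{eq:root}. Then $\widehat x_\tau=M(\zeta)^\tau$. Since $|\zeta|\le1$,
\[
|\zeta^k-1|\le k|1-\zeta|,\qquad|\zeta^k-1+k(1-\zeta)|\le\tbinom k2|1-\zeta|^2 .
\]
With \eqref{eq:root}, these give $|M(\zeta)|\ge1-N\nu/\delta$ and $\operatorname{Re}M(\zeta)\ge1-N\delta-N^2\nu$. Thus
\[
|M(\zeta)|\ge1-N\theta,\qquad\theta=\min\{\nu/\delta,\ \delta+N\nu\}.
\]
If $N\delta\ge1$, then $\theta\le2C_0/\varkappa$. If $N\delta<1$, then $\nu\le2C_0/(N\varkappa)$ and
\[
\theta\le2C_0\min\Big\{\frac1{\varkappa N\delta},\delta\Big\}+\frac{2C_0}\varkappa\le\frac{4C_0}{\cT(\beta,N)}+\frac{2C_0}\varkappa .
\]
In both cases $\theta\le6C_0/\min\{\cT,\varkappa\}$. For $N\le\varkappa$ we have $\min\{\cT,\varkappa\}\ge\sqrt{N\varkappa}$, so $N\theta\le6C_0\sqrt{N/\varkappa}\le1/2$. Therefore $|\widehat x_\tau|\ge e^{-2\theta K}$, which proves (iii). \qed

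\end{document}
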